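# How much can a social network damp opinion fluctuations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gossip model of Acemoglu, Como, Fagnani and Ozdaglar, stubborn agents with different opinions keep the other agents' beliefs fluctuating forever. We ask how small these fluctuations can be made by choosing the topology and the meeting rates. Suppose that there are $m$ regular agents, each influenced by some stubborn agent, and that all trust parameters are at least $\theta\in(0,1)$. We compare an agent's stationary variance with her variance in the voter model with the same influence rates. Let $\rho_m=\mathbb E[\theta^{T_m}]$, where $T_m$ is the number of fair coin tosses needed to see $m$ consecutive heads. For fixed $\theta$, this is of order $(\theta/2)^m$.

We prove that, for every agent of every such directed network, the ratio of the two variances is at least $\rho_m/C_\theta$. Here $C_\theta\le e/2$, and $C_\theta<1.02$ when $\theta\le1/2$. Star networks with trust $\theta$ and widely separated meeting rates approach the ratio $\rho_m$. This determines, to within one, the number of agents needed for any prescribed damping. In reversible networks, $\rho_m$ is the exact limit when variances are weighted by the agents' direct exposure to the stubborn agents. In acyclic networks the exact limit is $(\theta/(2-\theta))^m$.

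## 1. Introduction

A person who listens to conflicting sources changes her mind often. She may do better by listening to people who have already averaged those sources, and they may in turn listen to her. How steady can the opinions of a small group become in this way? Is there a limit that no pattern of communication can overcome?

We study this question in the model of Acemoglu, Como, Fagnani and Ozdaglar [1]. Stubborn agents hold fixed beliefs. Regular agents meet their neighbors at random times and move part of the way toward them, by a fraction called the trust parameter. It is shown in [1] that an agent influenced by two different stubborn beliefs has positive stationary variance. The variance is computed there for a single regular agent, and is studied on larger networks under full trust, which is the voter model.

Under partial trust, the variance solves a linear system whose coefficients involve all the meeting rates. These rates range over a non-compact set. It is therefore not clear that a fixed number of agents, with fixed trust, cannot make their fluctuations arbitrarily small.

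To separate damping from a mere change of sources, we divide an agent's variance by her variance in the voter model with the same influence rates. We call the quotient her *damping ratio*. Throughout, there are $m$ regular agents, each is influenced by some stubborn agent, and all trust parameters are at least $\theta\in(0,1)$. The answer is governed by

$$
\rho_m:=\frac1{c+(1-c)\lambda^m},\qquad\text{where}\quad c:=\frac{\theta}{2-\theta},\quad \lambda:=\frac2\theta . \tag{1}
$$

For $\theta=1/2$, these numbers are $1/3,\ 1/11,\ 1/43,\ 1/171,\dots$

First, we examine two architectures. In acyclic networks, the infimum of the damping ratio is $c^m$ (Proposition 1). Feedback does better: in suitable stars with trust $\theta$, the damping ratio of every agent approaches $\rho_m$ (Theorem 1). These stars need meeting rates of very different magnitudes.

Second, and this is the main result, no network does appreciably better. Every damping ratio is at least $\rho_m/C_\theta$, where $C_\theta\le e/2$ for all $\theta$ and $C_\theta<1.02$ for $\theta\le1/2$ (Theorem 2). No symmetry, degree bound or mixing condition is assumed. In particular, no network with $m$ regular agents reaches the limiting ratio of the star with $m+1$. As $\theta\to1$, halving the variance takes about $\log_2(1/(1-\theta))$ agents with feedback, and of order $1/(1-\theta)$ agents without it.

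Third, we remove the factor $C_\theta$ in two situations. In reversible networks, which include the canonical networks of [1], $\rho_m$ is the exact limit for variances weighted by direct exposure to the stubborn agents (Theorem 3). In general networks, it is exact to first order as $\theta\to1$ with $m$ fixed (Proposition 2). We do not know whether $C_\theta$ can be replaced by $1$ for every agent of every network.

The proof of the main result starts from the coupled Markov chains of [1]. Their occupation matrix solves a Lyapunov equation whose right-hand side is a graph Laplacian. The weights of this Laplacian are proportional to the diagonal entries of the unknown matrix. We take determinants and expand the Laplacian over spanning forests, and all the meeting rates cancel. The tools are classical: the determinant bound for Lyapunov equations [5], and the expansion behind the matrix-tree theorem [6]. We prove the versions that we need.

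The closest earlier results concern either other quantities or bounds that depend on the network. Xing and Johansson [12] prove concentration of expected and time-averaged beliefs with stubborn agents on random graphs. Without stubborn agents, Frasca and Hendrickx [8] bound the variance of a random consensus value from above. Elboim, Peres and Peretz [7] bound it from both sides for asynchronous DeGroot dynamics on reversible networks, in terms of the extreme stationary weights. Bamieh et al. [4] and Jadbabaie and Olshevsky [10] relate the effect of additive noise on consensus to the geometry of the graph. We know of no earlier lower bound on the damping ratio that is uniform in the meeting rates.

In spirit, our question follows the theorem of Aldous and Shepp [2] that the Erlang law is the least variable phase-type law of a given order. It is also akin to the limits on molecular noise suppression of Lestas, Vinnicombe and Paulsson [11].

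Section 2 describes the model. Section 3 expresses variances through collision times. Section 4 treats acyclic networks and stars. Section 5 proves the general lower bounds, and Section 6 concludes.

**Basic Notation and Terminology.** We write $[g]$ for the diagonal matrix with diagonal $g$. For symmetric matrices, $M\succeq M'$ means that $M-M'$ is positive semidefinite. Indices $a,a'$ run over regular agents, $s$ over stubborn agents, and $u$ over all agents. Time integrals are over $[0,\infty)$.

## 2. Belief evolution model

The finite population $\mathcal V=\mathcal A\cup\mathcal S$ consists of $m=|\mathcal A|\ge1$ regular agents and a set $\mathcal S$ of stubborn agents. Agent $s\in\mathcal S$ holds a constant belief $x_s\in\mathbb R$. Each directed link $(a,u)$, with $a\in\mathcal A$ and $u\neq a$, carries an independent Poisson clock of rate $r_{au}>0$ and a trust parameter $\theta_{au}\in(0,1]$. When the clock rings, $X_a$ is replaced by $(1-\theta_{au})X_a+\theta_{au}X_u$.

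**Assumption 1.** From every regular agent there is a directed path to $\mathcal S$.

**Assumption 2.** For a given $\theta\in(0,1)$, one has $\theta_{au}\ge\theta$ on every link.

We speak of *uniform trust* when $\theta_{au}=\theta$ on every link.

The *influence rates* are $Q_{au}:=\theta_{au}r_{au}$, and are zero off the links. Let $V(t)$ be the Markov chain on $\mathcal V$ with these jump rates, absorbed in $\mathcal S$. We denote its generator by $Q$, and put $\gamma^v_s:=\mathbb P_v(V(\infty)=s)$.

Let $(V(t),V'(t))$ be the following coupling of two copies of this chain. When apart, they move independently. When both are at $a$, they jump together to $u$ at rate $\theta_{au}Q_{au}$, and each jumps alone to $u$ at rate $(1-\theta_{au})Q_{au}$.

We use the following facts from [1, Sections 3 and 4], valid under Assumption 1. The belief vector converges in law to a bounded stationary vector $X$, and

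$$
h_v:=\mathbb E[X_v]=\sum_s\gamma^v_sx_s,\qquad \mathbb E[X_vX_{v'}]=\mathbb E_{vv'}\big[x_{V(\infty)}x_{V'(\infty)}\big]. \tag{2}
$$

For deterministic initial beliefs, $\mathbb E[X_v(t)X_{v'}(t)]=\mathbb E_{vv'}[X_{V(t)}(0)X_{V'(t)}(0)]$.

Replacing all trust parameters by $1$ and the meeting rates by $Q_{au}$ gives a voter model with the same expected beliefs. In it, $X_v$ equals $x_s$ with probability $\gamma_s^v$. Put

$$
\sigma_v^2:=\operatorname{Var}[X_v],\qquad \bar\sigma_v^2:=\sum_s\gamma_s^v(x_s-h_v)^2 .
$$

Thus $\bar\sigma_v^2>0$ exactly when $v$ is influenced by two different stubborn beliefs. In that case her **damping ratio** is $\sigma_v^2/\bar\sigma_v^2$.

A network is *reversible* if there are $\mu_a>0$ with $\mu_aQ_{aa'}=\mu_{a'}Q_{a'a}$ for all regular $a,a'$. The *exposure* of $a$ is then $\ell_a:=\mu_a\sum_sQ_{as}$.

The canonical networks of [1] are built from an undirected multigraph, possibly with loops. Trust is uniform, and $r_{au}$ is the multiplicity of $\{a,u\}$ divided by the degree $d_a$. These networks are reversible with $\mu_a=d_a/\theta$, and $\ell_a$ is then the number of links from $a$ to $\mathcal S$.

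Two interpretations of the damping ratio will be useful.

### 2.1. Single regular agent

If $m=1$ and trust is uniform, then $X_a$ has the law of $\theta\sum_{k\ge0}(1-\theta)^kx_{S_k}$, where the $S_k$ are independent with law $\gamma^a$. The damping ratio is $\theta^2/(1-(1-\theta)^2)=c=\rho_1$.

The later terms of (1) satisfy $1/\rho_m=\lambda/\rho_{m-1}-1$, with $\rho_0=1$. Let $T_m$ be the waiting time for $m$ consecutive heads in fair coin tossing. Conditioning on the toss that follows time $T_{m-1}$ shows that $\mathbb E[\theta^{T_m}]$ obeys the same recursion. Hence $\rho_m=\mathbb E[\theta^{T_m}]$.

### 2.2. Voter model with resampled meetings

Run the stationary voter model with rates $Q_{au}$. Build a second copy by keeping each clock ring with probability $\theta$ and adding independent rings at rates $(1-\theta)Q_{au}$. Tracing the opinion of $v$ backward in the two copies gives the pair $(V,V')$ with uniform trust $\theta$.

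By (2), the damping ratio is therefore the correlation between the two versions of her opinion. Amir, Angel, Baldasso and Peretz [3] studied the sensitivity of the voter consensus to perturbations of the dynamics. With stubborn agents, our results quantify how sensitive an opinion can be on $m$ regular vertices.

## 3. Belief variances and collision times

Let $A$ be the restriction of $-Q$ to $\mathcal A\times\mathcal A$. By Assumption 1, its eigenvalues have positive real parts, so $\det A>0$. Let $e_a$ be the coordinate vectors of $\mathbb R^{\mathcal A}$, put $e_s:=0$ for $s\in\mathcal S$, and define

$$
b_{au}:=e_a-e_u,\qquad E_a:=\sum_uQ_{au}b_{au}b_{au}^{\rm T},\qquad \Gamma_a:=\sum_uQ_{au}(h_u-h_a)^2 .
$$

Fix $v\in\mathcal A$, and consider the occupation times

$$
g_a:=\int\mathbb P_v(V(t)=a)\,dt=(A^{-1})_{va},\qquad Y_{aa'}:=\int\mathbb P_{vv}(V(t)=a,\ V'(t)=a')\,dt .
$$

The matrix $Y$ is symmetric, and $Y_{aa}\le g_a$. Moreover $Y_{aa}>0$ whenever $g_a>0$, because the two chains may jump together at every step.

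**Lemma 1.** *Let Assumptions 1 and 2 hold. Then*

$$
\bar\sigma_v^2=\sum_ag_a\Gamma_a,\qquad \sigma_v^2\ge\theta\sum_aY_{aa}\Gamma_a, \tag{3}
$$

$$
A^{\rm T}[g]+[g]A=e_ve_v^{\rm T}+\sum_ag_aE_a,\qquad A^{\rm T}Y+YA\succeq e_ve_v^{\rm T}+\theta\sum_aY_{aa}E_a . \tag{4}
$$

*Under uniform trust, both inequalities are equalities.*

*Proof.* Let $K$ be the generator of $(V,V')$. For $f\in\mathbb R^{\mathcal V}$, the transition rates give

$$
K(f\otimes f)(z,z')=(Qf)_zf_{z'}+f_z(Qf)_{z'}+\mathbf 1_{\{z=z'\}}\sum_u\theta_{zu}Q_{zu}(f_u-f_z)^2 . \tag{5}
$$

Integrate (5) along the coupled chain started at $(v,v)$. Taking $f=h$, for which $Qh=0$, and using (2), we get

$$
\sigma_v^2=\sum_aY_{aa}\sum_u\theta_{au}Q_{au}(h_u-h_a)^2 .
$$

Taking $f$ to vanish on $\mathcal S$, we get

$$
f^{\rm T}(A^{\rm T}Y+YA)f=f_v^2+\sum_aY_{aa}\sum_u\theta_{au}Q_{au}(b_{au}^{\rm T}f)^2 .
$$

The inequalities follow from $\theta_{au}\ge\theta$. The two identities are the same computation for the voter model, where $V=V'$ and $Y=[g]$. ∎

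When $g_a>0$, define the *collision ratio*

$$
R_a:=\theta\,Y_{aa}/g_a\in(0,\theta].
$$

By (3),

$$
\sigma_v^2\ge R\,\bar\sigma_v^2,\qquad\text{where}\quad R:=\min\{R_a:g_a>0\}. \tag{6}
$$

The number $R$ does not depend on the stubborn beliefs.

For the star we will also need the covariance matrix $\Sigma$ of $(X_a)_{a\in\mathcal A}$. By (2), the function $(z,z')\mapsto\mathbb E[X_zX_{z'}]$ is annihilated by $K$. Taking $f=X$ in (5) and averaging shows that, under uniform trust,

$$
A\Sigma+\Sigma A^{\rm T}=\theta\sum_ae_ae_a^{\rm T}\sum_uQ_{au}\,\mathbb E[(X_u-X_a)^2]. \tag{7}
$$

## 4. Explicit computations of damping ratios

In the constructions of this section, $\gamma$ is an arbitrary probability vector on $\mathcal S$ under which $x_s$ has variance $\bar\sigma^2>0$. Every regular agent will have $\gamma^v=\gamma$, and hence $\bar\sigma_v^2=\bar\sigma^2$.

### 4.1. Acyclic networks

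**Proposition 1.** *Let Assumptions 1 and 2 hold, and suppose that the network has no directed cycle. Then $\sigma_v^2\ge c^m\bar\sigma_v^2$ for every $v\in\mathcal A$. The constant $c^m$ cannot be improved, even under uniform trust.*

*Proof.* Put $q_a:=\sum_uQ_{au}$. The coupled chain leaves $(a,a)$ at rate at most $(2-\theta)q_a$, and then moves to $(u,u)$ with probability at least $cQ_{au}/q_a$. A path from $v$ to $a$ has at most $m-1$ links. Summing over such paths gives $Y_{aa}\ge c^{m-1}g_a/(2-\theta)$. Thus $R\ge c^m$, and (6) applies.

For sharpness, take $\mathcal A=\{1,\dots,m\}$, $v=1$ and uniform trust. Let $Q_{j,j+1}=N^j$ for $j<m$, and $Q_{ms}=N^m\gamma_s$. Only $\Gamma_m$ is nonzero, so the damping ratio equals $R_m$.

If the two chains separate at $j<m$, the leading one is absorbed before the other moves, with probability tending to $1$ as $N\to\infty$. The probability of reaching $(m,m)$ therefore tends to $c^{m-1}$. The mean time spent there, once reached, is $g_m/(2-\theta)$. Hence $R_m\to c^m$. ∎

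### 4.2. A star with separated time scales

Let $m\ge2$ and $N\ge2$. The regular agents are the leaves $1,\dots,m-1$ and the center $m$. Put $\mu_j:=N^{m(m+1-j)}$ for $1\le j\le m$. Take uniform trust and

$$
Q_{jm}=\frac{N^j}{\mu_j},\qquad Q_{mj}=\frac{N^j}{\mu_m}\quad(1\le j<m),\qquad Q_{ms}=\frac{\gamma_s}{\mu_m}. \tag{8}
$$

This network is reversible. When $\gamma=(1/2,1/2)$ and $N$ is an integer, it is canonical up to a change of the time unit. To see this, join leaf $j$ to the center by $2N^j$ links, and join the center to each stubborn agent by one link. Then add loops until each regular agent $j$ has degree $2\mu_j$.

**Theorem 1.** *In the network (8), one has $\sigma_v^2/\bar\sigma^2\to\rho_m$ for every regular agent $v$, as $N\to\infty$.*

*Proof.* Put $b_0:=e_m$, and $b_j:=e_m-e_j$ for $1\le j<m$. These vectors form a basis of $\mathbb R^{\mathcal A}$, and

$$
L:=[\mu]A=\sum_{j=0}^{m-1}N^jb_jb_j^{\rm T}.
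$$

Let $\mathcal E_j:=N^jb_j^{\rm T}\Sigma b_j$, so that $\mathcal E_0=\sigma_m^2$. Also let $n_w:=\mu_w\sum_uQ_{wu}\mathbb E[(X_u-X_w)^2]$. All regular agents have the same mean, so

$$
n_w=\mathcal E_w\quad(1\le w<m),\qquad n_m=\bar\sigma^2+\sum_{j=0}^{m-1}\mathcal E_j . \tag{9}
$$

Write $\varphi^w(t):=e^{-tA}e_w$. Solving (7) for $\Sigma$ gives

$$
\mathcal E_j=\frac\theta2\sum_{w=1}^mn_w\Pi_{wj},\qquad \Pi_{wj}:=\frac{2N^j}{\mu_w}\int\big(b_j^{\rm T}\varphi^w(t)\big)^2dt . \tag{10}
$$

*The matrix $\Pi$ is doubly stochastic.* Its rows sum to one because $\frac{d}{dt}\varphi^{\rm T}[\mu]\varphi=-2\varphi^{\rm T}L\varphi$ for $\varphi=\varphi^w$. For the columns, reversibility gives

$$
2\int e^{-tA}[\mu]^{-1}e^{-tA^{\rm T}}dt=A^{-1}[\mu]^{-1}=L^{-1}.
$$

So column $j$ sums to $N^jb_j^{\rm T}L^{-1}b_j$, which equals one because the $b_j$ form a basis.

*One has $\Pi_{wj}\le15/N$ whenever $j<w-1$.* Fix $w$, write $\varphi=\varphi^w$, and put $\varphi_0:=0$. For a leaf $i<w$, reversibility gives

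$$
0\le\varphi_i(t)=\mathbb P_i(V(t)=w)\le\mu_w/\mu_i\le N^{-m}.
$$

The vector $L^{-1}e_w$ is the all-one vector if $w=m$, and is that vector plus $N^{-w}e_w$ otherwise. Therefore $\int\varphi_i\,dt=\mu_w(L^{-1})_{iw}=\mu_w$. It follows that $\int\varphi_i^2\,dt\le\mu_wN^{-m}$ for all $0\le i<w$. Since $b_j^{\rm T}\varphi=b_{w-1}^{\rm T}\varphi+\varphi_{w-1}-\varphi_j$, we obtain

$$
\Pi_{wj}\le3N^{j-w+1}\Pi_{w,w-1}+12N^{j-m}\le15/N .
$$

A triangular doubly stochastic matrix is the identity. Hence $\Pi_{wj}\to\mathbf 1_{\{j=w-1\}}$ as $N\to\infty$.

Summing (10) over $j$ and using (9) gives $\sum_j\mathcal E_j\le\theta\bar\sigma^2/(2-2\theta)$, so the $\mathcal E_j$ are bounded. Every limit point of them satisfies

$$
\mathcal E_w=\lambda\mathcal E_{w-1}\quad(1\le w<m),\qquad \lambda\mathcal E_{m-1}=\bar\sigma^2+\sum_j\mathcal E_j .
$$

As $1/(\lambda-1)=c$, this forces $\bar\sigma^2=\mathcal E_0\big(\lambda^m-c(\lambda^m-1)\big)=\mathcal E_0/\rho_m$. This proves the claim for the center. For the leaves, note that $\operatorname{Var}[X_j-X_m]=\mathcal E_j/N^j\to0$. ∎

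## 5. Limits of damping in general social networks

### 5.1. The lower bound and its consequences

Define

$$
C_\theta:=\max_{0\le y\le1}\ \frac{(2-\theta)\,y}{y+1-\theta}\cdot\frac{(1+y)e^{1-y}}2 . \tag{11}
$$

The value at $y=1$ is $1$. The first fraction is at most $1$, and $(1+y)e^{1-y}\le e$. Hence $1\le C_\theta\le e/2$. The first fraction is also nondecreasing in $\theta$, and thus so is $C_\theta$.

For $\theta=1/2$, the function in (11) is log-concave on $(0,1]$. At $y=0.82$, its value is below $1.0153$ and its logarithmic derivative lies in $(0,0.012)$. Therefore $C_\theta<1.02$ for all $\theta\le1/2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let there be $m$ regular agents. Then, for all stubborn beliefs and every $v\in\mathcal A$,*

$$
\sigma_v^2\ \ge\ \frac{\bar\sigma_v^2}{c+C_\theta(1-c)\lambda^m}\ \ge\ \frac{\rho_m}{C_\theta}\,\bar\sigma_v^2 . \tag{12}
$$

The proof is in Section 5.3. Together with Theorem 1, it places the infimum of the damping ratio over all networks with $m$ regular agents in the interval $[\rho_m/C_\theta,\ \rho_m]$.

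**Corollary 1.** *For $\varepsilon\in(0,1)$, let $m(\varepsilon)$ be the least number of regular agents in a network that satisfies Assumptions 1 and 2 and has an agent with damping ratio below $\varepsilon$. Then $m(\varepsilon)\in\{m_0-1,m_0\}$, where*

$$
m_0:=1+\left\lfloor\log_\lambda\frac{\varepsilon^{-1}-c}{1-c}\right\rfloor .
$$

*Proof.* The number $m_0$ is the least $m$ with $\rho_m<\varepsilon$. So $m_0$ agents suffice, by Theorem 1 or Section 2.1. Conversely, $C_\theta<2<\lambda$, so the first inequality in (12) shows that damping ratios with $m$ regular agents exceed $\rho_{m+1}$. If one of them is below $\varepsilon$, then $m+1\ge m_0$. ∎

**Example 1.** Let $\theta=0.99$ and $\varepsilon=1/2$. By Proposition 1, an acyclic network needs $35$ regular agents. A star needs $6$, since $1/\rho_6\approx2.33$. No network can manage with $5$, since $c+(e/2)(1-c)\lambda^5<1.89$.

### 5.2. Two cases in which the star is optimal

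**Theorem 3.** *Let Assumptions 1 and 2 hold, and let the network be reversible, with $m$ regular agents and exposures $\ell_v$. Then*

$$
\sum_v\ell_v\sigma_v^2\ \ge\ \rho_m\sum_v\ell_v\bar\sigma_v^2 . \tag{13}
$$

*The constant $\rho_m$ cannot be improved, even among canonical networks.*

In particular, suppose that some agent of a reversible network is influenced by two different stubborn beliefs. Then so is some exposed agent in her component, and (13) shows that at least one agent has damping ratio at least $\rho_m$. By Theorem 1, the infimum over reversible networks of the largest damping ratio is exactly $\rho_m$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let there be $m$ regular agents. Then, for every $v\in\mathcal A$,*

$$
\sigma_v^2\ge\big(1-(2^{m+1}-2)(1-\theta)\big)\,\bar\sigma_v^2 .
$$

One has $1/\rho_m=1+(1-\theta)\sum_{j=1}^m\lambda^j$. So, for fixed $m$, this bound agrees with $\rho_m$ up to $O((1-\theta)^2)$. Both results are proved in Section 5.4.

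### 5.3. Proof of Theorem 2

Deleting the regular agents that cannot be reached from $v$ changes neither $\sigma_v$ nor $\bar\sigma_v$, and the bound (12) decreases with $m$. We may therefore assume that $g_a>0$ for all $a\in\mathcal A$.

The first lemma combines the determinant bound for Lyapunov equations [5] with Hadamard's inequality. Its proof uses the Ostrowski–Taussky argument; see [9].

**Lemma 2.** *Let $Z$ be symmetric, let $H$ be positive definite, and suppose that $A^{\rm T}Z+ZA\succeq H$. Then*

$$
2^m\det A\prod_aZ_{aa}\ge\det H .
$$

*Proof.* Put $H':=A^{\rm T}Z+ZA$. Then $Z=\int e^{-tA^{\rm T}}H'e^{-tA}dt$ is positive definite, so $\det Z\le\prod_aZ_{aa}$. Next, $2ZA=H'+J$, where $J:=ZA-A^{\rm T}Z$ is skew-symmetric. The nonzero eigenvalues of $H'^{-1/2}JH'^{-1/2}$ come in conjugate imaginary pairs. Hence $\det(H'+J)\ge\det H'\ge\det H$. ∎

The second lemma compares the determinant of a symmetric Laplacian with that of the directed matrix $A$.

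**Lemma 3.** *For positive numbers $\phi_0$ and $(\phi_a)_{a\in\mathcal A}$, the matrix $H:=\phi_0e_ve_v^{\rm T}+\sum_a\phi_ag_aE_a$ satisfies*

$$
\det H\ \ge\ \det A\,\Big(\prod_a\phi_ag_a\Big)\Big(1+\phi_0\sum_a\frac1{\phi_a}\Big).
$$

*Proof.* The matrix $H$ is a weighted sum of rank-one matrices. Each link $(a,u)$ contributes the vector $b_{au}$ with weight $\phi_ag_aQ_{au}$, and one extra label contributes $e_v$ with weight $\phi_0$. By the Cauchy–Binet formula, $\det H$ is a sum over all sets of $m$ labels. Each term is the product of their weights times the squared determinant of their vectors. We keep only some of these nonnegative terms.

For $w\in\mathcal A\cup\{0\}$, let $\mathcal F_w$ be the set of ways to choose one outgoing link $(a,\pi(a))$ for each $a\in\mathcal A\setminus\{w\}$. Let $B_\pi$ be the $m\times m$ matrix whose row $a$ is $b_{a\pi(a)}^{\rm T}$ for $a\ne w$, and whose row $w$ is $e_v^{\rm T}$ if $w\neq0$.

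Different pairs $(w,\pi)$ use different sets of labels. Also $(\det B_\pi)^2\ge\det B_\pi$, because $\det B_\pi$ is an integer. Therefore

$$
\det H\ge S_0\prod_a\phi_ag_a+\phi_0\sum_{w\in\mathcal A}S_w\prod_{a\ne w}\phi_ag_a,\qquad S_w:=\sum_{\pi\in\mathcal F_w}\det B_\pi\prod_{a\ne w}Q_{a\pi(a)} .
$$

Row $a$ of $A$ is $\sum_uQ_{au}b_{au}^{\rm T}$, so multilinearity gives $S_0=\det A$. For $w\in\mathcal A$, it shows that $S_w$ is the determinant of $A$ with row $w$ replaced by $e_v^{\rm T}=g^{\rm T}A$. Thus $S_w=g_w\det A$, and the claim follows. ∎

Combining the two lemmas eliminates the network.

**Lemma 4.** *For every $\beta\in[0,R)$,*

$$
\lambda^m\prod_a\frac{R_a-\theta\beta}{R_a-\beta}\ \ge\ 1+(1-\beta)\sum_a\frac1{R_a-\beta}. \tag{14}
$$

*Proof.* Let $Z:=Y-\beta[g]$, so that $2Z_{aa}=\lambda g_a(R_a-\theta\beta)$. By (4),

$$
A^{\rm T}Z+ZA\succeq H:=(1-\beta)e_ve_v^{\rm T}+\sum_a(R_a-\beta)g_aE_a .
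$$

The matrix $H$ is positive semidefinite, and has positive determinant by Lemma 3. Apply Lemmas 2 and 3, and cancel the common factor $\det A\prod_ag_a$. ∎

*Proof of Theorem 2.* Put

$$
y_a:=\frac{(1-\theta)\beta}{R_a-\beta}.
$$

As $\beta$ runs through $(0,R)$, the sum $\sum_ay_a$ increases continuously from $0$ to $\infty$. Choose $\beta$ so that this sum equals $1$. Then (14) reads

$$
\lambda^m\prod_a(1+y_a)\ge1+\frac{1-\beta}{(1-\theta)\beta}.
$$

Let $y:=\max_ay_a\in(0,1]$. This maximum is attained where $R_a=R$, so $R=\beta(y+1-\theta)/y$. The other $y_a$ sum to $1-y$, so $\prod_a(1+y_a)\le(1+y)e^{1-y}$. Consequently

$$
\frac1\beta\le\theta+(1-\theta)\lambda^m(1+y)e^{1-y}.
$$

Multiplying by $y/(y+1-\theta)$, and using $1-c=2(1-\theta)/(2-\theta)$, we find

$$
\frac1R\le\frac{\theta y}{y+1-\theta}+(1-\theta)\lambda^m\,\frac{y(1+y)e^{1-y}}{y+1-\theta}\le c+C_\theta(1-c)\lambda^m .
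$$

Now (12) follows from (6) and $C_\theta\ge1$. ∎

**Remark 1.** At $\beta=0$, the argument allows each agent her own trust level. Put $\theta_a:=\min_u\theta_{au}$, the minimum being over the links leaving $a$, and redefine $R_a:=\theta_aY_{aa}/g_a$. The same proof gives

$$
1+\sum_a\frac1{R_a}\le\prod_a\frac2{\theta_a},\qquad\text{and hence}\qquad \sigma_v^2\ge\frac{\bar\sigma_v^2}{\prod_a(2/\theta_a)-1}.
$$

### 5.4. Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* Form an undirected graph on $\mathcal A\cup\{0\}$ with weights $\omega_{aa'}:=\mu_aQ_{aa'}$ and $\omega_{a0}:=\ell_a$. It is connected, by Assumption 1. Its Laplacian, with row and column $0$ removed, is $L:=[\mu]A$. Since $L$ is symmetric with row sums $\ell_a$, we have $\mu^{\rm T}A=\ell^{\rm T}$.

Write $g^v$ and $Y^v$ to show the dependence on the starting agent. The last identity says that $\sum_v\ell_vg^v=\mu$. In this proof, put

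$$
\bar Y:=\sum_v\ell_vY^v,\qquad R_a:=\theta\bar Y_{aa}/\mu_a\in(0,\theta],\qquad R_0:=1 .
$$

Let $R:=\min_aR_a$ be attained at $w\in\mathcal A$. By (3), it suffices to prove that $R\ge\rho_m$.

Take $\beta:=R/(2-\theta)$ and $Z:=\bar Y-\beta[\mu]$. This choice gives

$$
\theta\beta=cR,\qquad R-2\beta=-cR .
$$

Summing (4) with weights $\ell_v$, and setting $e_0:=0$, we get

$$
A^{\rm T}Z+ZA\succeq H:=\sum_{\{z,z'\}}\omega_{zz'}(R_z+R_{z'}-2\beta)(e_z-e_{z'})(e_z-e_{z'})^{\rm T}.
$$

The sum is over the edges of the graph. All its weights are positive, so $H$ is positive definite.

By Kirchhoff's theorem, $\det H$ is the sum over spanning trees of the products of these weights, and $\det L$ is the corresponding sum for the weights $\omega$. Orient each tree toward $w$. Every vertex $z\ne w$, including $0$, is the tail of exactly one edge, and that edge has $R_z+R_{z'}-2\beta\ge R_z-cR$. Hence

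$$
\det H\ge\det L\cdot(1-cR)\prod_{a\ne w}(R_a-cR).
$$

On the other hand, $2Z_{aa}=\lambda\mu_a(R_a-cR)$, so Lemma 2 gives

$$
\det H\le\det L\cdot\lambda^m\prod_a(R_a-cR).
$$

All factors cancel except one on each side, leaving $\lambda^m(1-c)R\ge1-cR$. This is $R\ge\rho_m$. Sharpness follows from Theorem 1 and Section 2.1. ∎

*Proof of Proposition 2.* As in Section 5.3, we may assume that all $g_a$ are positive. Fix $w\in\mathcal A$. Let $U(t)$ follow the belief dynamics with all stubborn beliefs equal to $0$, starting from $e_w$. The finite-time duality recalled in Section 2 gives $\int\mathbb E[U_v(t)^2]\,dt=Y_{ww}$.

Since $g^{\rm T}A=e_v^{\rm T}$, the drift of $\sum_ag_aU_a^2$ is

$$
-U_v^2-\sum_{a,u}g_a(1-\theta_{au})Q_{au}(U_u-U_a)^2 .
$$

Integrating over time yields

$$
g_w-Y_{ww}\le(1-\theta)\int\sum_{a,u}g_aQ_{au}\,\mathbb E[(U_u-U_a)^2]\,dt . \tag{15}
$$

Build a voter model $\xi(t)$ from the same clocks and the same initial state, by letting $a$ copy $u$ with probability $\theta_{au}$ at each ring of $(a,u)$. Then $U(t)$ is the conditional expectation of $\xi(t)$ given the clocks. Jensen's inequality gives $\mathbb E[(U_u-U_a)^2]\le\mathbb P(\xi_u\ne\xi_a)$. So the integral in (15) is at most the expected total variation of the process $M(t):=\sum_ag_a\xi_a(t)$.

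The drift of $M$ is $-\xi_v$, so $M$ is a supermartingale. It starts at $g_w$, ends at $0$, and takes at most $2^m-1$ positive values.

For each such value $l$, the process $\min\{M,l\}$ is also a supermartingale. When $M=l$, its drift is minus the rate at which $M$ accumulates downward variation. The expected total size of the downward jumps of $M$ from level $l$ is therefore at most $g_w$.

The upward variation of $M$ equals its downward variation minus $g_w$. Hence the expected total variation is at most $(2^{m+1}-3)g_w$. By (15),

$$
R_w\ge\theta\big(1-(2^{m+1}-3)(1-\theta)\big)\ge1-(2^{m+1}-2)(1-\theta),
$$

and (6) completes the proof. ∎

## 6. Conclusion

With trust at least $\theta$, the damping that $m$ regular agents can achieve is bounded uniformly over all topologies and meeting rates. Each additional agent improves the limit by a factor of asymptotically $2/\theta$, against $(2-\theta)/\theta$ in acyclic networks. A star with separated time scales comes within the factor $C_\theta\le e/2$ of the optimum. It is asymptotically optimal among reversible networks for the exposure-weighted variance.

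Two questions remain open. The first is whether $\rho_m$ is the exact limit for every agent of every directed network. The second is how much damping is possible when the ratio of the largest to the smallest meeting rate is bounded.
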